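# Optimality conditions for hyperbolic optimal design problems with many anisotropic phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A body governed by the scalar wave equation is to be assembled from finitely many materials, possibly anisotropic and of different densities, so as to minimise an integral functional of the state (not of its derivatives). The design is independent of time and the data have finite energy. For two isotropic materials of equal density, Vrdoljak derived a pointwise necessary condition of optimality from the explicit form of the G-closure.

We prove such a condition for any number of materials in any dimension, without an explicit G-closure. It keeps its original form where the sensitivity matrix is not positive definite. Elsewhere energy is replaced by complementary energy, and an example with anisotropic phases shows that the original form can fail there. The main tool is a regularity theorem: the two optimal bounds involved are locally $C^{1,1}$ functions of the proportions, as long as the set of materials present is fixed. We also derive a necessary condition expressed directly in terms of the microstructure.

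**AMS subject classifications:** 35B27, 35L05, 49K20, 74Q20

**Key words:** optimal design, wave equation, homogenisation, multiphase composites, G-closure

## 1. Introduction

Problems of arranging given materials optimally seldom have classical solutions. The homogenisation method [18, 22, 2] therefore works with pairs $(\theta,A)$, where $\theta$ lists the local proportions and $A$ lies in the G-closure $\mathcal K(\theta)$, the set of effective tensors attainable with these proportions.

For the wave equation with two isotropic phases of unit density, a necessary condition of optimality was proved by Vrdoljak [23, Theorem 1]. It has two parts. The optimal tensor maximises $A\cdot M^*$ over $\mathcal K(\theta^*)$, where the sensitivity matrix $M^*$ is formed from the state and the adjoint state. The optimal proportion is governed by a switching function, which contains the $\theta$-derivative of the maximal value $f(\theta,M^*)$ and vanishes wherever the phases are mixed.

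The first part uses the convexity of $\mathcal K(\theta)$ and the second the differentiability of $f$. Both come from explicit formulae, which are not available for general phases. For one stationary equation this difficulty can be bypassed, since only the action of $A$ on one vector matters [19, 21]. For the wave equation $M^*$ is an integral over time and may have full rank. The same obstacle arises with several stationary states, where the recent paper [11] treats energy maximisation with many anisotropic phases by means of elementary bounds.

Other work on the wave equation avoids the G-closure by assuming low contrast [3] or by penalising total variation [8]. For general sets of coefficients there are Pontryagin-type conditions, obtained by inserting thin layers or small inclusions: see [14, 24] for elliptic equations, [12] for hyperbolic ones, and the structural variations in [7]. These variations are one-sided. They lead to inequalities such as (25) below, rather than to the differentiability of a bound or the vanishing of a switching function.

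Our main result, Theorem 2, extends both parts of Vrdoljak's theorem to any finite number of anisotropic phases with different densities. Where $M^*$ is not positive definite it is stated through $f$, and elsewhere through the optimal bound on complementary energy. Theorem 3 shows that this distinction is needed. The condition is equivalent to first-order stationarity, and it implies a balance law for every periodic microstructure approximating the optimal composite. We do not compute the bounds explicitly.

The principal new ingredient is Theorem 1, on the $C^{1,1}$ regularity of these bounds inside each face of the simplex of proportions. We obtain two-sided variations of an arbitrary composite by deforming its period cell, and Lipschitz truncation [1] makes the estimates independent of the geometry. The principle that convexity and one-sided smoothness yield differentiability was used in [5] for quasiconvex envelopes. Miettinen and Raitums [16] applied it to functions describing G-closures; to our knowledge, their $C^1$ regularity concerns the applied fields and not the proportions. The joint use of energies and complementary energies is classical [10, 7], and the choice of lamination direction in Lemma 2 adapts an idea from [19, 21].

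Let $\Omega\subset\mathbf R^d$ be a bounded domain, $\Omega_T=(0,T)\times\Omega$, $V=H^1_0(\Omega)$ and $H=L^2(\Omega)$. Fix $0<\alpha\le\beta$ and let $\mathcal M$ be the set of symmetric matrices with spectrum in $[\alpha,\beta]$. Vectors and matrices carry the Euclidean scalar product and norm. For $\rho\in L^\infty(\Omega;[\alpha,\beta])$, $A\in L^\infty(\Omega;\mathcal M)$, $u^0\in V$, $u^1\in H$ and $b\in L^1(0,T;H)$, the problem

$$\rho u''-\operatorname{div}(A\nabla u)=b,\qquad u(0)=u^0,\quad u'(0)=u^1 \tag{1}$$

has a unique solution $u\in C([0,T];V)\cap C^1([0,T];H)$ [13]. It satisfies

$$\int_{\Omega_T}(-\rho u'w'+A\nabla u\cdot\nabla w)=\int_{\Omega_T}bw+\int_\Omega\rho u^1w(0) \tag{2}$$

for all $w\in L^2(0,T;V)\cap H^1(0,T;H)$ with $w(T)=0$, and

$$\int_\Omega(\rho|u'|^2+A\nabla u\cdot\nabla u)(t)=\int_\Omega(\rho|u^1|^2+A\nabla u^0\cdot\nabla u^0)+2\int_0^t\!\!\int_\Omega bu'. \tag{3}$$

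In particular, $\|u(t)\|_V+\|u'(t)\|_H$ is bounded uniformly in $t$, $\rho$ and $A$.

## 2. Optimal design problem

There are $m$ phases. The $i$-th has a density $\rho_i\in[\alpha,\beta]$ and a set of tensors $\mathcal P_i\subset\mathcal M$, consisting either of one matrix or of all rotations of one matrix. Let $\Sigma\subset\mathbf R^m$ be the simplex whose vertices are the unit vectors $e_1,\dots,e_m$. A *classical design* is a measurable pair $(\chi,a)$ on $\Omega$ such that $\chi\in\{e_1,\dots,e_m\}$, and $a\in\mathcal P_i$ where $\chi=e_i$.

A *cell* is such a pair on the torus $Y=\mathbf R^d/\mathbf Z^d$. Its proportions are $\int_Y\chi$, and its effective tensor $\hat a$ is given by

$$\hat a\xi\cdot\xi=\min_{w\in H^1(Y)}\int_Ya(\xi+\nabla w)\cdot(\xi+\nabla w). \tag{4}$$

We write the minimising field $\xi+\nabla w$ as $E(y)\xi$. Let $\mathcal K(\theta)$ be the closure of the set of effective tensors of cells with proportions $\theta$, and put
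$$\mathcal G=\{(\theta,B):\theta\in\Sigma,\ B\in\mathcal K(\theta)\}.$$

We use the local representation theorem [20, 22, 4]. It states that the closure of the classical designs, in the weak-$*$ topology for $\chi$ and the H-topology for $a$, is the compact set
$$\overline{\mathcal A}=\{(\theta,A)\text{ measurable}:(\theta(x),A(x))\in\mathcal G\text{ a.e. in }\Omega\}.$$
(Rotations are reduced to finitely many matrices by taking an $\varepsilon$-net in each $\mathcal P_i$, which moves H-limits by $O(\varepsilon)$.)

Applied to constant designs, this theorem shows that $\mathcal G$ is compact. Applied to layered designs, together with the lamination formula [22, 17], it gives the following. If $(\theta^0,B_0),(\theta^1,B_1)\in\mathcal G$, $D=B_1-B_0$, $|\nu|=1$ and $s\in[0,1]$, then

$$B_s=B_0+sD-s(1-s)\frac{D\nu\otimes D\nu}{((1-s)B_1+sB_0)\nu\cdot\nu}\ \in\ \mathcal K\big((1-s)\theta^0+s\theta^1\big). \tag{5}$$

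Note that $|B_s-B_0|\le Cs$. We also use the Wiener bounds: an effective tensor lies between the harmonic and the arithmetic mean of its constituents.

The cost densities $g_i(t,x,\lambda)$ are measurable in $(t,x)$ and $C^1$ in $\lambda$, with $g_i(\cdot,\cdot,0)\in L^1(\Omega_T)$ and

$$|\partial_\lambda g_i(t,x,\lambda)|\le\varphi(t,x)+\psi(t)|\lambda|^r,\qquad \varphi\in L^1(0,T;H),\quad\psi\in L^1(0,T). \tag{6}$$

Here $1\le r<\infty$ and $(d-2)r\le d$, so the critical exponent, excluded in [23], is allowed. Since $V\subset L^{2r}(\Omega)$, on bounded subsets of $L^\infty(0,T;V)$ we have

$$\|g_i(\cdot,\cdot,u)-g_i(\cdot,\cdot,\tilde u)\|_{L^1(\Omega_T)}\le C\|u-\tilde u\|_{L^\infty(0,T;H)}. \tag{7}$$

The relaxed problem is

$$J(\theta,A)=\int_{\Omega_T}\sum_{i=1}^m\theta_i\,g_i(t,x,u)\longrightarrow\min,\qquad(\theta,A)\in\overline{\mathcal A}, \tag{8}$$

where $u$ solves (1) with $\rho=\sum_i\theta_i\rho_i$. One may add the volume constraint $\int_\Omega\theta=\kappa$, where $\kappa_i>0$ and $\sum_i\kappa_i=|\Omega|$. A design in $\overline{\mathcal A}$ is *admissible* if it satisfies this constraint whenever it is imposed.

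Convergence of designs in $\overline{\mathcal A}$ implies convergence of the states in $C([0,T];H)$ [6]. By (7), $J$ is continuous, so (8) has a solution.

## 3. The derivative of the cost functional

Fix $(\theta^*,A^*)\in\overline{\mathcal A}$, with density $\rho^*$ and state $u^*$. The adjoint state solves

$$\rho^*p^{*\prime\prime}-\operatorname{div}(A^*\nabla p^*)=\sum_i\theta_i^*\,\partial_\lambda g_i(\cdot,\cdot,u^*),\qquad p^*(T)=p^{*\prime}(T)=0. \tag{9}$$

Define integrable functions $M^*$ and $G=(G_1,\dots,G_m)$ on $\Omega$ by

$$M^*=\operatorname{Sym}\int_0^T\nabla u^*\otimes\nabla p^*\,dt,\qquad G_i=\int_0^Tg_i(t,\cdot,u^*)\,dt+\rho_i\Big(\int_0^Tu^{*\prime}p^{*\prime}\,dt+u^1p^*(0)\Big). \tag{10}$$

**Lemma 1.** *For $(\theta,A)\in\overline{\mathcal A}$, as $\varepsilon=\|\theta-\theta^*\|_\infty+\|A-A^*\|_\infty\to0$,*

$$J(\theta,A)-J(\theta^*,A^*)=\int_\Omega\big[G\cdot(\theta-\theta^*)-M^*\cdot(A-A^*)\big]+o(\varepsilon). \tag{11}$$

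**Proof.** Let $\tilde p$ solve (9) with an arbitrary right-hand side $\tilde b\in L^1(0,T;H)$. Test its equation with $u-u^*$, and take $w=\tilde p$ in (2) for both states. This gives

$$\int_{\Omega_T}\tilde b\,(u-u^*)=\int_{\Omega_T}\big[(\rho-\rho^*)u'\tilde p'-(A-A^*)\nabla u\cdot\nabla\tilde p\big]+\int_\Omega(\rho-\rho^*)u^1\tilde p(0). \tag{12}$$

By the energy estimate and duality, $\|u-u^*\|_{L^\infty(0,T;H)}\le C\varepsilon$.

Consider any sequence of designs with $\varepsilon\to0$. Then $u\to u^*$ weakly in $H^1(\Omega_T)$, and $u'\to u^{*\prime}$ weakly-$*$ in $L^\infty(0,T;H)$. Integrating (3) in time shows that the energies over $\Omega_T$ converge. The coefficients converge uniformly, so $u\to u^*$ strongly in $H^1(\Omega_T)$.

Along a subsequence, $u(t)\to u^*(t)$ in $L^{2r}(\Omega)$ for almost every $t$. By (6), continuity of Nemytskii operators and dominated convergence,
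$$\int_0^1\partial_\lambda g_i(\cdot,\cdot,u^*+s(u-u^*))\,ds\to\partial_\lambda g_i(\cdot,\cdot,u^*)\quad\text{in }L^1(0,T;H).$$
Together with (7), this yields
$$J(\theta,A)-J(\theta^*,A^*)=\int_{\Omega_T}\sum_i\big[(\theta_i-\theta_i^*)g_i(\cdot,\cdot,u^*)+\theta_i^*\,\partial_\lambda g_i(\cdot,\cdot,u^*)(u-u^*)\big]+o(\varepsilon).$$
Now use (12) with $\tilde p=p^*$. By strong convergence, replacing $u$ with $u^*$ on its right-hand side costs $o(\varepsilon)$. Thus every sequence has a subsequence along which (11) holds, which proves the lemma. $\square$

We call an admissible design *stationary* if $J(\theta,A)\ge J(\theta^*,A^*)-o(\varepsilon)$ for admissible $(\theta,A)$. Every solution of (8) is stationary, as is every local minimiser in the $L^\infty$ norm.

## 4. Dependence of the bounds on the proportions

For symmetric matrices $M$ and $N$, consider the optimal bounds
$$f(\theta,M)=\max_{B\in\mathcal K(\theta)}B\cdot M,\qquad f^c(\theta,N)=\min_{B\in\mathcal K(\theta)}B^{-1}\cdot N.$$
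We write $M>0$ if $M$ is positive definite. To treat both bounds at once, fix $A\in\mathcal M$ and a symmetric $M$, and put

$$\Phi(B)=\begin{cases}M\cdot(A-AB^{-1}A),&\text{if }M>0,\\ M\cdot(B-A),&\text{otherwise,}\end{cases}\qquad F(\theta)=\max_{B\in\mathcal K(\theta)}\Phi(B). \tag{13}$$

Thus $F(\theta)=A\cdot M-f^c(\theta,AMA)$ in the first case, and $F(\theta)=f(\theta,M)-A\cdot M$ in the second. Since $A-AB^{-1}A=(B-A)-(B-A)B^{-1}(B-A)$, in both cases

$$0\le M\cdot(B-A)-\Phi(B)\le C|M||B-A|^2,\qquad B\in\mathcal M. \tag{14}$$

The tangent space at $\theta$ to the smallest face of $\Sigma$ containing $\theta$ is
$$X_\theta=\Big\{h\in\mathbf R^m:\ \sum_ih_i=0,\ \ h_i=0\text{ whenever }\theta_i=0\Big\}.$$
In this section and the next, the constants $C,c>0$ depend only on $d,m,\alpha,\beta$ and, in statements involving $X_\theta$, on a lower bound $\delta>0$ for the nonzero components of $\theta$. They never depend on the geometry of a cell.

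**Lemma 2.** *In (5), let $\nu$ be an eigenvector for the least eigenvalue of $DMD$. Then $\Phi(B_s)\ge(1-s)\Phi(B_0)+s\Phi(B_1)$.*

**Proof.** If $M>0$, use $AMA>0$ and the Wiener bound $B_s^{-1}\le(1-s)B_0^{-1}+sB_1^{-1}$. Otherwise $DMD$ is not positive definite, being either singular or congruent to $M$. Hence $M\cdot(D\nu\otimes D\nu)\le0$, and the claim follows from (5). $\square$

Lamination can add a material to a composite, but cannot take one away. To move in both directions we deform the cell. For a cell $(\chi,a)$ and a Lipschitz field $v:Y\to\mathbf R^d$ with Jacobian matrix $Dv$, set

$$\dot\theta[v]=\int_Y\chi\operatorname{div}v,\qquad \dot A[v]=\int_YE^\top\big(a\operatorname{div}v-Dv\,a-a\,Dv^\top\big)E. \tag{15}$$

Both are linear in $v$ and bounded by $C\|Dv\|_\infty$. If the cell has proportions $\theta$, then $\dot\theta[v]\in X_\theta$.

**Lemma 3.** *Let $(\chi,a)$ be a cell with proportions $\theta$, and let $s=\|Dv\|_\infty\le\frac12$. There is $(\theta^v,A^v)\in\mathcal G$ with $\theta^v-\theta\in X_\theta$ and*
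$$|\theta^v-\theta-\dot\theta[v]|+|A^v-\hat a-\dot A[v]|\le Cs^2.$$

**Proof.** The map $\Psi(y)=y+v(y)$ is a bi-Lipschitz homeomorphism of $\mathbf R^d$ which commutes with integer translations. Let $\theta^v$ and $A^v$ be the proportions and the effective tensor of the cell $(\chi,a)\circ\Psi^{-1}$. The assertions about $\theta^v$ follow from $\theta^v=\int_Y\chi\det(I+Dv)$.

Composition with $\Psi$ maps the class of functions $\xi\cdot y+w(y)$, $w\in H^1(Y)$, onto itself. Changing variables in (4), we see that $A^v$ is the effective tensor of the uniformly elliptic coefficient
$$a_v=\det(I+Dv)\,(I+Dv)^{-1}a\,(I+Dv)^{-\top}=a+a\operatorname{div}v-Dv\,a-a\,Dv^\top+O(s^2).$$
As $aE\xi$ is divergence free,
$$A^v\xi\cdot\xi=\int_Ya_vE\xi\cdot E\xi+\min_{w\in H^1(Y)}\int_Y\big[2(a_v-a)E\xi\cdot\nabla w+a_v\nabla w\cdot\nabla w\big].$$
Since $\|E\|_{L^2}\le C$, the minimum lies between $-Cs^2|\xi|^2$ and $0$. $\square$

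The natural field producing a prescribed change of proportions need not be Lipschitz, so we use Lipschitz truncation [1]. If $1\le q<\infty$, $v\in W^{1,2q}(Y;\mathbf R^d)$ and $\Lambda>0$, there is a Lipschitz field $v^\Lambda$ on $Y$ with

$$\|Dv^\Lambda\|_\infty\le C\Lambda,\qquad\|Dv-Dv^\Lambda\|_{L^q}\le C_q\Lambda^{-1}\|Dv\|_{L^{2q}}^2. \tag{16}$$

Indeed, let $\mu$ be the maximal function of $|Dv|$. Outside a null set, $v$ is $C\Lambda$-Lipschitz on $\{\mu\le\Lambda\}$, and we take for $v^\Lambda$ a Lipschitz extension of this restriction. Then $|Dv-Dv^\Lambda|\le C\mu\mathbf 1_{\{\mu>\Lambda\}}\le C\mu^2/\Lambda$ almost everywhere, and the maximal theorem gives (16).

**Lemma 4.** *For every $(\theta,B)\in\mathcal G$ there is a linear map $L$ from $X_\theta$ to the symmetric matrices, with $|L|\le C$, such that*

$$\operatorname{dist}\big(B+Lh,\ \mathcal K(\theta+h)\big)\le C|h|^2\qquad\text{for }h\in X_\theta,\ |h|\le c. \tag{17}$$

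**Proof.** Suppose first that $B=\hat a$ for a cell with proportions $\theta$. Choose an orthonormal basis $(h^k)$ of $X_\theta$. The function $\sum_{\theta_i>0}h_i^k\chi_i/\theta_i$ has mean zero, so it equals $\operatorname{div}v_k$ for some $v_k=\nabla\phi_k$ with $\phi_k\in H^2(Y)$. Then
$$\int_Y\chi\operatorname{div}v_k=h^k,\qquad\|Dv_k\|_{L^2}^2=\|\Delta\phi_k\|_{L^2}^2\le1/\delta.$$

Define a linear map $\Theta:X_\theta\to X_\theta$ by $\Theta h^k=\dot\theta[v_k^\Lambda]$. By (16) with $q=1$, we can fix $\Lambda$, depending only on $d,m,\delta$, so that $\Theta$ differs from the identity by at most $\frac12$ in operator norm. The field
$$v_h=\sum_k(\Theta^{-1}h\cdot h^k)\,v_k^\Lambda$$
is linear in $h$ and satisfies $\dot\theta[v_h]=h$ and $\|Dv_h\|_\infty\le C|h|$. Put $Lh=\dot A[v_h]$. For $|h|\le c$, Lemma 3 gives $(\theta',B')\in\mathcal G$ with $\theta'-\theta\in X_\theta$ and
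$$|\theta'-\theta-h|+|B'-B-Lh|\le C|h|^2.$$

It remains to correct the proportions. For small $c$ we have $\theta'_i\ge\delta/2$ whenever $\theta_i>0$, and $s:=2|\theta+h-\theta'|/\delta\le1$. If $s=0$ we are done. Otherwise $\zeta=\theta'+(\theta+h-\theta')/s$ belongs to $\Sigma$. Laminate $B'$ with any element of $\mathcal K(\zeta)$, the latter in proportion $s$. By (5), the result lies in $\mathcal K(\theta+h)$ and differs from $B'$ by at most $Cs\le C|h|^2$.

A general $B\in\mathcal K(\theta)$ is a limit of effective tensors of cells with proportions $\theta$. A subsequence of the corresponding maps $L$ converges, and (17) passes to the limit because its constants are uniform. $\square$

**Theorem 1.** *The function $F$ is concave on $\Sigma$. For each $\theta\in\Sigma$ there is a linear form $F'(\theta)$ on $X_\theta$, of norm at most $C|M|$, such that*

$$-C|M||h|^2\le F(\theta+h)-F(\theta)-F'(\theta)h\le0\qquad\text{for }h\in X_\theta,\ |h|\le c. \tag{18}$$

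*Consequently, $f(\cdot,M)$ is concave if $M$ is not positive definite, and $f^c(\cdot,N)$ is convex if $N>0$. Under these assumptions both are locally $C^{1,1}$ on the relative interior of every face of $\Sigma$, including $\Sigma$ itself.*

**Proof.** Concavity follows by applying Lemma 2 to maximisers at $\theta^0$ and $\theta^1$.

Let $B$ maximise $\Phi$ over $\mathcal K(\theta)$, take $L$ from Lemma 4, and define $F'(\theta)h=\Phi'(B)(Lh)$. The first two derivatives of $\Phi$ are bounded by $C|M|$ on the convex set $\mathcal M$. Evaluating $\Phi$ at a point of $\mathcal K(\theta+h)$ nearest to $B+Lh$ gives the lower bound in (18). By concavity and this lower bound, for $0<s\le1$,
$$F(\theta+h)-F(\theta)\le\frac{F(\theta)-F(\theta-sh)}{s}\le F'(\theta)h+Cs|M||h|^2.$$
Letting $s\to0$ gives the upper bound.

Finally, let $\theta,\tilde\theta$ be nearby points in the relative interior of a face. Expand $F(\tilde\theta+h)$ about both points and $F(\tilde\theta)$ about $\theta$, with $|h|=|\tilde\theta-\theta|$. Then (18) gives $|F'(\tilde\theta)-F'(\theta)|\le C|M||\tilde\theta-\theta|$. The statements about $f$ and $f^c$ follow from (13). $\square$

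By concavity, the derivative towards the $j$-th phase,
$$\partial_jF(\theta)=\lim_{s\downarrow0}\frac{F(\theta+s(e_j-\theta))-F(\theta)}{s},$$
exists in $(-\infty,+\infty]$. If $\theta_j>0$, it equals $F'(\theta)(e_j-\theta)$. The linearity of $F'(\theta)$ therefore gives

$$\sum_{\theta_j>0}\theta_j\,\partial_jF(\theta)=0. \tag{19}$$

Concavity alone would give only an inequality here.

## 5. Necessary condition of optimality

With a cell and a symmetric matrix $M$ we associate a tensor of Eshelby's energy–momentum type [9],
$$S=(EME^\top\cdot a)\,I-2EME^\top a.$$
By (15),

$$M\cdot\dot A[v]=\int_YS\cdot Dv. \tag{20}$$

Meyers' estimate [15] gives $p_0>1$, depending only on $d,\alpha,\beta$, such that $\|E\|_{L^{2p_0}(Y)}\le C$. Hence $\|S\|_{L^{p_0}}\le C|M|$. The *pressure* of the cell is the mean-zero solution $\pi$ of
$$\Delta\pi=\operatorname{div}\operatorname{div}S\quad\text{on }Y.$$
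It belongs to $L^{p_0}(Y)$ by the Calderón–Zygmund inequality.

At a point $x\in\Omega$ we form $\Phi$, $F$ and $\pi$ with $A=A^*(x)$ and $M=M^*(x)$, and omit $x$ from the notation.

**Theorem 2.** *Under the assumptions of Sections 1 and 2, let $(\theta^*,A^*)$ be a solution of (8), or more generally a stationary design. There is $l\in\mathbf R^m$, with $l=0$ if no volume constraint is imposed, such that the following statements hold almost everywhere in $\Omega$, with $\Gamma=G+l$.*

*A. The tensor $A^*$ attains an optimal bound:*

$$A^*\cdot M^*=\begin{cases}f^c(\theta^*,A^*M^*A^*),&\text{if }M^*>0,\\ f(\theta^*,M^*),&\text{otherwise.}\end{cases} \tag{21}$$

*B. The vector $\theta^*$ minimises the convex function $\eta\mapsto\Gamma\cdot\eta-F(\eta)$ over $\Sigma$.*

*C. The switching functions $Q_j=\Gamma\cdot(e_j-\theta^*)-\partial_jF(\theta^*)$, $j=1,\dots,m$, are finite and satisfy*

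$$Q_j\ge0,\qquad Q_j=0\ \text{ if }\theta_j^*>0. \tag{22}$$

*D. For every cell $(\chi,a)$ with proportions $\theta^*$,*

$$\big\|\pi-\Gamma\cdot(\chi-\theta^*)\big\|_{L^1(Y)}\le C|M^*|\,|\hat a-A^*|^{1/4}, \tag{23}$$

*where $C$ depends only on $d,m,\alpha,\beta$ and the least nonzero component of $\theta^*$.*

*Conversely, an admissible design satisfying A and B almost everywhere, for some such $l$, is stationary.*

**Proof.** For $(\eta,B)\in\overline{\mathcal A}$ put
$$\mathcal L(\eta,B)=\int_\Omega\big[G\cdot(\eta-\theta^*)-\Phi(B)\big].$$
This functional is bounded and vanishes at $(\theta^*,A^*)$. Any two designs can be laminated pointwise by (5), with a measurable choice of the eigenvector in Lemma 2. The resulting design has the convex combination of their proportions, and its value of $\mathcal L$ is at most the convex combination of their values.

Laminate $(\theta^*,A^*)$ with an admissible $(\eta,B)$, the latter in proportion $s$. The result $(\theta_s,A_s)$ is admissible and lies within $Cs$ of $(\theta^*,A^*)$ in $L^\infty$. By stationarity, Lemma 1 and (14),
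$$-o(s)\le J(\theta_s,A_s)-J(\theta^*,A^*)=\mathcal L(\theta_s,A_s)+o(s)\le s\mathcal L(\eta,B)+o(s).$$
Thus $\mathcal L\ge0$ on admissible designs.

If the volume constraint is imposed, consider
$$\omega(y)=\inf\Big\{\mathcal L(\eta,B):(\eta,B)\in\overline{\mathcal A},\ \int_\Omega\eta=\kappa+y\Big\},\qquad y\in|\Omega|\Sigma-\kappa.$$
This function is finite, it is convex by pointwise lamination, and $\omega(0)=0$. Since all $\kappa_i>0$, the origin lies in the relative interior of its domain. Hence $\omega(y)\ge-l\cdot y$ for some $l\in\mathbf R^m$. With or without the constraint, we obtain
$$\int_\Omega\big[\Gamma\cdot(\eta-\theta^*)-\Phi(B)\big]\ge0\qquad\text{for all }(\eta,B)\in\overline{\mathcal A}.$$

Take $(\eta,B)$ equal to a fixed element of $\mathcal G$ on an arbitrary measurable set, and to $(\theta^*,A^*)$ elsewhere. Letting that element run through a countable dense subset of $\mathcal G$, we find that almost everywhere

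$$\Phi(B)\le\Gamma\cdot(\eta-\theta^*)\qquad\text{for all }(\eta,B)\in\mathcal G. \tag{24}$$

Fix a point where (24) holds. Taking $\eta=\theta^*$ and using $\Phi(A^*)=0$ gives $F(\theta^*)=0$, which is A. Maximising over $B\in\mathcal K(\eta)$ gives statement B. It follows that each $Q_j$ is finite and nonnegative. By (19), $\sum_j\theta_j^*Q_j=0$, and C follows.

For D, observe that (22) implies $\Gamma\cdot h=F'(\theta^*)h$ on $X_{\theta^*}$. In particular $|\Gamma\cdot h|\le C|M^*||h|$ on this space. The function $\gamma=\Gamma\cdot(\chi-\theta^*)$ is therefore bounded by $C|M^*|$, and it has mean zero. Put $\tau=|\hat a-A^*|$, and note that $\tau\le C$.

Insert the pair $(\theta^v,A^v)$ of Lemma 3 into (24). By (14) and (20),
$$\int_Y(S-\gamma I)\cdot Dv\le C|M^*|(\tau+s^2)\qquad\text{if }\|Dv\|_\infty=s\le\tfrac12.$$
Rescaling $v$, changing its sign and optimising over $s$, we get
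$$\Big|\int_Y(S-\gamma I)\cdot Dv\Big|\le C|M^*|\,\tau^{1/2}\|Dv\|_\infty$$
for every Lipschitz field $v$.

Now let $\|\phi\|_{L^\infty(Y)}\le1$, let $v=\nabla\Delta^{-1}(\phi-\int_Y\phi)$, and let $q$ be the exponent conjugate to $p_0$. The Calderón–Zygmund inequality gives $\|Dv\|_{L^{2q}}\le C$. Apply the last estimate to $v^\Lambda$, and apply Hölder's inequality and (16) to $v-v^\Lambda$. This yields
$$\Big|\int_Y(\pi-\gamma)\phi\Big|=\Big|\int_Y(S-\gamma I)\cdot Dv\Big|\le C|M^*|\big(\Lambda\tau^{1/2}+\Lambda^{-1}\big).$$
Taking the infimum over $\Lambda$ and the supremum over $\phi$ proves (23).

Conversely, A and B imply (24). Integrate (24) for an admissible design $(\theta,A)$. The term containing $l$ vanishes, and (14) shows that the integral in (11) is at least $-C\|M^*\|_{L^1}\varepsilon^2$. Hence the design is stationary. $\square$

**Remark 1.** Theorem 2 contains [23, Theorem 1]. Take two isotropic phases of unit density, write the proportions as $(\theta,1-\theta)$, and let
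$$Q=\Gamma_1-\Gamma_2-\frac{\partial f}{\partial\theta}(\theta^*,M^*).$$
Here $\mathcal K(\theta^*)$ is convex. Differentiating (24) along segments issuing from $A^*$ gives $A^*\cdot M^*=f(\theta^*,M^*)$ also where $M^*>0$.

By (14), the function $f(\cdot,M^*)-A^*\cdot M^*-F$ is nonnegative, and it vanishes at $\theta^*$. Its derivative there is thus zero if $0<\theta^*<1$. If $\theta^*\in\{0,1\}$, the function is $O(|\theta-\theta^*|^2)$ by (14) and the Wiener bounds. In both cases $Q_1=(1-\theta^*)Q$ and $Q_2=-\theta^*Q$. So (22) gives $\theta^*=0$ where $Q>0$, and $\theta^*=1$ where $Q<0$.

**Remark 2.** Insert the laminate of $A^*$ and $B$ into (24) and let $s\to0$. For all $(\eta,B)\in\mathcal G$ and $|\nu|=1$ we obtain

$$\Gamma\cdot(\eta-\theta^*)\ge M^*\cdot(B-A^*)-\frac{M^*(B-A^*)\nu\cdot(B-A^*)\nu}{B\nu\cdot\nu}. \tag{25}$$

This is an inequality of the kind derived in [14, 12], and statements A and B are closely related to it. The equalities in C, and statement D, rest on the deformation argument of Section 4.

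**Remark 3.** Statement D does not involve the bounds $f$ and $f^c$. Along any sequence of cells with proportions $\theta^*$ whose effective tensors tend to $A^*$, the pressure becomes constant in each phase, and the difference between phases $i$ and $j$ tends to $\Gamma_i-\Gamma_j$. For a given cell, the pressure is computed from (4) and one Poisson equation.

## 6. Examples

Both examples are planar and use the phases
$$A_1=\operatorname{diag}(2,\tfrac12),\qquad A_2=\operatorname{diag}(\tfrac12,2),$$
with fixed orientation, together with a third phase. By planar duality, every mixture of symmetric tensors of determinant one has determinant one [17, Chapter 3].

Let $B\in\mathcal K(\vartheta,1-\vartheta,0)$. By the upper Wiener bound, its largest eigenvalue is at most $k(\vartheta)=\frac54+\frac32|\vartheta-\frac12|$. A simple laminate in a coordinate direction attains this value. Since $\det B=1$,

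$$f\big((\vartheta,1-\vartheta,0),I\big)=k(\vartheta)+\frac1{k(\vartheta)}. \tag{26}$$

At $\bar\theta=(\frac12,\frac12,0)$ this function has a corner and takes the value $\frac{41}{20}$. Moreover $I\in\mathcal K(\bar\theta)$. Indeed, $\mathcal K(\bar\theta)$ contains $\operatorname{diag}(\frac54,\frac45)$ and $\operatorname{diag}(\frac45,\frac54)$, and their laminate with $\nu=(0,1)$ and proportions $\frac49,\frac59$ is $I$.

The first example shows that this situation occurs at an optimal design.

**Theorem 3.** *For the phases $A_1$, $A_2$ and $A_3=I$, all of unit density, there is a problem (8) without volume constraint which has a solution with $\theta^*=\bar\theta$ and $A^*=M^*=I$ on a disc. On that disc $A^*\cdot M^*<f(\theta^*,M^*)$, and $f(\cdot,M^*)$ is not differentiable at $\theta^*$ along $X_{\theta^*}$.*

**Proof.** Let $\mathbb D_j=\{|x|<j\}$, $\Omega=\mathbb D_4$, $T=1$ and $u^0=u^1=0$. Choose $v_1,v_2\in C_c^\infty(\Omega)$ with $v_k=x_k$ on $\mathbb D_3$, and $\phi_1,\phi_2\in C_c^\infty(0,1)$ orthonormal in $L^2$. With a constant $P>0$ to be fixed below, put
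$$u^*=\phi_1v_1+\phi_2v_2,\qquad b=u^{*\prime\prime}-\Delta u^*,$$
$$g_3=b\lambda+P(\lambda-u^*)^2,\qquad g_1=g_2=g_3+P\mathbf 1_{\{|x|>1\}}.$$
Take $A^*=I$, with $\theta^*=\bar\theta$ on $\mathbb D_1$ and $\theta^*=e_3$ elsewhere. The state is $u^*$ and $p^*=u^*$, so $M^*=I$ on $\mathbb D_3$. In view of (26), only optimality remains to be shown.

Let $(\theta,A)\in\overline{\mathcal A}$ have state $u$, and set
$$z=u-u^*,\qquad\mathcal E=\int_{\Omega_T}z^2+\int_{\Omega\setminus\mathbb D_1}(1-\theta_3),$$
$$w_k=\int_0^1\phi_kz\,dt,\qquad r_k=\int_0^1\phi_k''z\,dt,\qquad U_k=v_k+w_k.$$
By (12),

$$J(\theta,A)-J(\theta^*,A^*)=P\mathcal E-\int_\Omega Z,\qquad Z=\sum_{k=1}^2(A-I)\nabla U_k\cdot\nabla v_k. \tag{27}$$

It suffices to prove $|\int_\Omega Z|\le C\mathcal E$, with $C$ independent of the design and of $P$.

We have $\|w_k\|_{L^2}^2+\|r_k\|_{L^2}^2\le C\mathcal E$, and the Wiener bounds give $|A-I|\le C(1-\theta_3)$. Integrating the state equation against $\phi_k$ gives
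$$\operatorname{div}(A\nabla w_k)=r_k-\operatorname{div}((A-I)\nabla v_k).$$
Test this with $\zeta^2w_k$, where $\zeta$ is smooth, vanishes on $\mathbb D_1$ and equals $1$ outside $\mathbb D_2$. We obtain $\int_{\Omega\setminus\mathbb D_2}|\nabla w_k|^2\le C\mathcal E$, and hence $\int_{\Omega\setminus\mathbb D_2}|Z|\le C\mathcal E$. It remains to estimate $\int\eta Z$, where $\eta\in C_c^\infty(\mathbb D_3;[0,1])$ equals $1$ on $\mathbb D_2$.

Let $R$ be the anticlockwise rotation by a right angle. On $\mathbb D_3$ define
$$\sigma_1=A\nabla U_1+R\nabla U_2,\qquad\sigma_2=A\nabla U_2-R\nabla U_1.$$
There $\operatorname{div}\sigma_k=r_k$ and $|\sigma_k|\le C(|A-I|+|\nabla w_1|+|\nabla w_2|)$. Consequently,
$$\int_{\mathbb D_3\setminus\mathbb D_2}|\sigma_k|^2+\|\operatorname{div}(\eta\sigma_k)\|_{L^2}^2\le C\mathcal E.$$

Since $\det A=1$, we have $ARA=R$ and $\sigma_2=-RA^{-1}\sigma_1$. The field $W=\eta A^{-1}\sigma_1$ thus satisfies
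$$\operatorname{div}(AW)=\operatorname{div}(\eta\sigma_1),\qquad\operatorname{curl}W=\operatorname{div}(\eta\sigma_2).$$
On $\mathbb D_3$ write $W=\nabla\psi_1+R\nabla\psi_2$, where $\psi_2\in H_0^1$ solves $\Delta\psi_2=\operatorname{curl}W$ and $\psi_1$ has mean zero. Then
$$\int AW\cdot W=-\int\psi_1\operatorname{div}(AW)+\int AW\cdot R\nabla\psi_2.$$
The Poincaré and Young inequalities give $\|W\|_{L^2}^2\le C\mathcal E$. Therefore $\int_{\mathbb D_3}|\sigma_1|^2\le C\mathcal E$.

On $\mathbb D_3$, direct calculation gives $Z=\sum_k\sigma_k\cdot\nabla v_k$ and $\sum_k\sigma_k\cdot\nabla U_k=A^{-1}\sigma_1\cdot\sigma_1$. It follows that
$$\int\eta Z=\int\eta\,A^{-1}\sigma_1\cdot\sigma_1+\sum_k\int w_k\operatorname{div}(\eta\sigma_k).$$
Each term is bounded in modulus by $C\mathcal E$. For large $P$, the difference (27) is therefore nonnegative for every design. $\square$

Theorem 3 uses anisotropic phases. We do not decide whether $A^*\cdot M^*=f(\theta^*,M^*)$ can fail for three or more isotropic phases; Theorem 2 applies to them in either case.

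The second example shows that the regularity in Theorem 1 need not extend from a face towards an absent phase. Take $A_3=2I$, and $A=M=I$ in (13). We claim that $\partial_3F(\bar\theta)=+\infty$.

On the edge $\theta_3=0$ we have $\Phi(B)=2-\operatorname{tr}B^{-1}\le0$, so $F(\bar\theta)=0$ and $F'(\bar\theta)=0$. Suppose that $\partial_3F(\bar\theta)=P<\infty$. Directional derivatives of a concave function are superadditive, and $\eta_3(e_3-\bar\theta)-(\eta-\bar\theta)\in X_{\bar\theta}$. Hence $F(\eta)\le P\eta_3$ on $\Sigma$. This is (24) with $\Gamma=(0,0,P)$. Its consequence (25), with $\nu=(1,0)$, reads
$$\frac{b_1b_2-1}{b_1}\le P\eta_3\qquad\text{whenever }\operatorname{diag}(b_1,b_2)\in\mathcal K(\eta).$$

Now start from $2I$ and laminate in equal parts, alternately with $A_1$ in the direction $(1,0)$ and with $A_2$ in the direction $(0,1)$. The first operation halves both $b_2-1/b_1$ and $\eta_3$. It therefore multiplies the ratio $(b_1b_2-1)/\eta_3$ by $4/(2+b_1)\ge1$, and it leaves $b_2\le\frac54$. Likewise, the second multiplies the ratio by $4/(2+b_2)\ge\frac{16}{13}$. The ratio starts at $3$, so it tends to infinity, a contradiction.

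Nor can $C^{1,1}$ be replaced by $C^2$ in Theorem 1. For two isotropic phases, differentiating the formulae of [23, Lemma 2, case C] shows that $\partial^2f/\partial\theta^2$ jumps at the transition value $\theta_1^C$ whenever $0<\theta_1^C<1$ and $\mu_2<0\le\mu_3$.

## 7. Multiple state equations

Suppose that the same body is subjected to $n$ sets of data $(b_k,u_k^0,u_k^1)$ as in Section 1. Let each $g_i$ depend on $\lambda\in\mathbf R^n$, and let it satisfy the assumptions of Section 2, with (6) imposed on its gradient in $\lambda$. Let $p_k^*$ solve (9) with $\partial_{\lambda_k}g_i$ in place of $\partial_\lambda g_i$, and put
$$M^*=\operatorname{Sym}\sum_{k=1}^n\int_0^T\nabla u_k^*\otimes\nabla p_k^*\,dt,$$
$$G_i=\int_0^Tg_i(t,\cdot,u_1^*,\dots,u_n^*)\,dt+\rho_i\sum_{k=1}^n\Big(\int_0^Tu_k^{*\prime}p_k^{*\prime}\,dt+u_k^1p_k^*(0)\Big).$$

**Theorem 4.** *With these definitions, all statements of Theorem 2 hold for the problem with $n$ state equations.*

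**Proof.** Apply (12) and the strong convergence argument of Lemma 1 to each state, and sum over $k$. This gives (11), which is the only property of $J$ used in the proof of Theorem 2. $\square$

As in Remark 1, two isotropic phases of unit density give [23, Theorem 2].
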